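# Polylogarithmic entropy for Lipschitz chance constraints with Gaussian-generated distributions

Claude

*Autonomous unpublished manuscript*

**Abstract** We study joint chance constraints with arbitrarily many constraint functions, which may be non-convex in the $d$ random parameters. We assume that these functions are 1-Lipschitz in the parameters with respect to the maximum norm. The distribution is dominated by a known reference distribution whose coordinates are arbitrary 1-Lipschitz functions of a Gaussian vector. Our main theorem shows that, at fixed accuracy, the class of all such Lipschitz functions with bounded mean has metric entropy polylogarithmic in $d$. This has two consequences for a fixed tolerance in the constraints and in the probability level. First, polylogarithmically many samples determine all these chance constraints simultaneously, whereas a discretization can require exponentially many scenarios. Second, if the deterministic problem is convex in the decisions, quasi-polynomially many convex programs yield a nearly feasible point whose cost does not exceed the global optimum. Lower bounds show that the exponent of $\log d$ must grow polynomially in the inverse tolerance, both for the sample size and for the number of convex pieces of the feasible set. The results apply to gas networks without active elements on cycles.

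## 1 Introduction

This paper is concerned with the problem

$$\min_{x\in\mathcal X}\ g_0(x)\quad\text{s.t.}\quad \mathbb P_{\delta\sim\zeta}\big(g_j(x,\delta)\ge 0\ \ \forall j\in\mathcal J\big)\ge p. \tag{P}$$

Here $\mathcal X\subseteq\mathbb R^n$, $\zeta$ is a distribution on $\mathbb R^d$, and the index set $\mathcal J$ may be infinite.

Bernhard et al. [2024] treat (P) for finite $\mathcal J$ without assuming convexity and without discretizing $\zeta$. They compute stationary points of a smoothed penalty problem and allow small errors in the constraints and in the probability level. They motivate the method by the large number of scenarios that discretizations need, and they note that the true optimum of their gas network instances is unknown. This raises two questions. Is it provably more economical to keep the distribution continuous? Can relaxed feasibility be combined with global optimality?

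We answer both questions when the $g_j$ are Lipschitz in $\delta$ for the maximum norm and $\zeta$ is dominated by a known, coordinatewise Lipschitz image $\mu$ of a Gaussian vector. Theorem 1 constructs a list of

$$\exp\big(C(\log ed)^{\kappa}\big)$$

functions that approximates any given 1-Lipschitz function with bounded mean under $\mu$. The numbers $C$ and $\kappa$ depend only on the accuracy. The list does not depend on $\mathcal X$, $\mathcal J$ or the $g_j$, and its size does not depend on the dimension of the Gaussian vector.

The theorem gives a polylogarithmic sample size for arbitrary dependence on $x$ (Theorem 2). For constraints that are concave in $x$, it gives an approximation of the feasible set by quasi-polynomially many convex sets (Theorem 3) and a global algorithm (Theorem 4). The constants are very large, so these are complexity results rather than practical methods.

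The feasible set of (P) is convex if $\zeta$ is log-concave and the $g_j$ are jointly quasi-concave (Prékopa [2003]). Without such structure, one uses conservative convex approximations (Nemirovski and Shapiro [2007]) or local methods (Hong et al. [2011], Kannan and Luedtke [2021]). For discrete distributions, linear problems are already NP-hard (Luedtke et al. [2010]). Approximation guarantees are known for special classes such as stochastic knapsack (De [2018]) and covering problems (Xie and Ahmed [2020]). The classical sample bounds of Calafiore and Campi [2005] and Luedtke and Ahmed [2008] grow at least linearly in $n$.

The closest predecessor of Theorem 1 is the theorem of Austin [2016], a continuous version of the junta theorem of Friedgut [1998]. It states that, under the uniform distribution on a cube, every function that is Lipschitz for the maximum norm is close to a function of boundedly many coordinates. De et al. [2024] and Nadimpalli [2026] sparsify suprema of *linear* functions of a Gaussian vector. For nonlinear images, approximation by few coordinates fails (Example 2), and we show that a small entropy bound holds nevertheless. The choice of norm is essential: for the Euclidean norm, the entropy under the standard Gaussian distribution is $d^{\Theta(\epsilon^{-2})}$ (Bizeul and Klartag [2025]).

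Our proof uses three classical ideas. These are low-degree Hermite approximation, hypercontractivity applied to partial derivatives (Kahn et al. [1988], Friedgut [1998]), and Maurey's sampling argument (Pisier [1981]). The steps that handle the nonlinearity are Lemmas 2 and 3.

Chapter 2 introduces the assumptions and Chapter 3 proves the entropy theorem. Chapter 4 derives its consequences for (P). Lower bounds follow in Chapter 5 and gas networks in Chapter 6.

## 2 Assumptions and relaxed feasibility

We write $\gamma$ for the standard normal distribution on $\mathbb R^q$, $\|\cdot\|$ for the Euclidean norm of vectors and tensors, and $t_+=\max\{t,0\}$.

**Definition 1.** A distribution $\mu$ on $\mathbb R^d$ is *Gaussian-generated* if it is the law of $h(z)$ for $z\sim\gamma$, where each component $h_i:\mathbb R^q\to\mathbb R$ is 1-Lipschitz. For $M\ge1$, a distribution $\zeta$ is *$M$-dominated* by $\mu$ if $\zeta(A)\le M\mu(A)^{1/3}$ for all Borel sets $A$.

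Gaussian-generated distributions include the uniform distribution on $[0,1]^d$ and all normal distributions with marginal variances at most 1. By Hölder's inequality, $\zeta$ is $M$-dominated if its density has norm at most $M$ in $L^{3/2}(\mu)$. In particular, $\zeta=\mu$ is allowed.

**Assumption 1.** *The function $g=\inf_{j\in\mathcal J}g_j$ is finite, and $|g(x,\delta)-g(x,\delta')|\le\|\delta-\delta'\|_\infty$ for all $x\in\mathcal X$ and $\delta,\delta'\in\mathbb R^d$.*

Other Lipschitz constants are handled by scaling, which scales the tolerance in the constraints accordingly. We define the violation and the relaxed feasible set by

$$V_x(\delta)=(-g(x,\delta))_+,\qquad \mathcal X_\zeta(\epsilon,p)=\{x\in\mathcal X:\zeta(V_x\le\epsilon)\ge p\}.$$

The feasible set of (P) is $\mathcal X_\zeta(0,p)$. Membership in $\mathcal X_\zeta(\epsilon,p-\epsilon)$ is the kind of relaxed feasibility that appears in Theorem 1 of Bernhard et al. [2024].

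**Example 1.** Constraints $b_i(x)\ge h_i(z)$ with arbitrary non-convex 1-Lipschitz functions $h_i$ are covered by setting $\delta=h(z)$. So are two-stage models, where

$$g(x,\delta)=\max_{y\in\mathcal Y}\ \min_i\,\big(b_i(x,y)-\delta_i\big)$$

for a compact set $\mathcal Y$ and continuous $b_i$. This function is concave in $x$ if $\mathcal Y$ is convex and the $b_i$ are concave. Assumption 1 itself requires no separability between $x$ and $\delta$.

**Example 2.** Let $h_i(z)=\min\{|z_0|,(z_i-\sqrt{\log d})_+\}$ for $i=1,\dots,d$. As $d\to\infty$, any fixed set of $d^{1/4}$ coordinates vanishes with probability tending to 1. However, $\max_ih_i(z)=|z_0|$ with probability tending to 1. So the maximum is not close to any function of $d^{1/4}$ coordinates.

## 3 Theory for Lipschitz functions of Gaussian-generated parameters

Unless stated otherwise, expectations in this chapter refer to $\gamma$. We use the following standard facts (Janson [1997]). Let $H_r(z)=(-1)^re^{\|z\|^2/2}\nabla^re^{-\|z\|^2/2}$ be the Hermite tensor of order $r$. Every $u\in L^2(\gamma)$ has the orthogonal expansion

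$$u=\sum_{r\ge0}\frac{\langle \mathbb E[uH_r],H_r\rangle}{r!},\qquad \|u\|_2^2=\sum_{r\ge0}\frac{\|\mathbb E[uH_r]\|^2}{r!}.\tag{1}$$

For smooth $u$ with bounded derivatives, $\mathbb E[uH_r]=\mathbb E\nabla^ru$. Every tensor $T$ satisfies $\|\langle T,H_r\rangle\|_2\le\sqrt{r!}\,\|T\|$. By hypercontractivity, the $L^m$-norm of $\langle T,H_r\rangle$ is at most $(m-1)^{r/2}$ times its $L^2$-norm for $m\ge2$. A 1-Lipschitz function has variance at most 1.

### 3.1 Smoothing

The Ornstein–Uhlenbeck operators $P_su(z)=\mathbb E_y\,u(e^{-s}z+\sqrt{1-e^{-2s}}\,y)$ form a self-adjoint semigroup. The operator $P_s$ multiplies the term of order $r$ in (1) by $e^{-rs}$. We have $\nabla^aP_su=e^{-as}P_s\nabla^au$ and

$$\nabla^aP_su(z)=(e^{2s}-1)^{-a/2}\,\mathbb E_y\big[u(e^{-s}z+\sqrt{1-e^{-2s}}\,y)H_a(y)\big].\tag{2}$$

**Lemma 1.** *Let $s>0$, let $u$ be 1-Lipschitz, and let $w_1,\dots,w_d$ be measurable with $\sum_i|w_i|\le1$. Then:*

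1. *$\mathbb E(|u-P_su|-\epsilon)_+\le e^{-\epsilon^2/(4s)}$ if $4s\le\epsilon$.*
2. *$\|\nabla^aP_su(z)\|\le c_a:=\sqrt{(a-1)!}\,(2s)^{-(a-1)/2}$ for all $a\ge1$ and $z$.*
3. *$\sum_i\|\nabla^bP_sw_i(z)\|\le e\sqrt{b!}\,\big(\log(ed)/(2s)\big)^{b/2}$ for all $b\ge0$ and $z$.*

*Proof.* For the first part we use the rotation argument of Maurey and Pisier (Pisier [1986]). By approximation, let $u$ be smooth. Put $\theta=\arccos e^{-s}$, so that $\theta^2\le2s$, and $z_t=z\cos t+y\sin t$. The vectors $z_t$ and $\dot z_t$ are independent and standard normal, and

$$u(z_\theta)-u(z)=\int_0^\theta\langle\nabla u(z_t),\dot z_t\rangle\,dt.$$

Jensen's inequality gives $\mathbb Ee^{\lambda(u-P_su)}\le e^{\lambda^2s}$ for all real $\lambda$. Hence $\gamma(|u-P_su|>t)\le2e^{-t^2/(4s)}$. The integral of this bound over $t\ge\epsilon$ is at most $(4s/\epsilon)e^{-\epsilon^2/(4s)}$.

For the second part, write $\nabla^aP_su=e^{-s}\nabla^{a-1}P_s\nabla u$. Apply (2) and (1) to each component of $\nabla u$ and sum the squares.

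For the third part, it suffices by (2) to bound $\sum_i\|\mathbb E[w_iH_b]\|$ for arbitrary $w_i$ with $\sum_i|w_i|\le1$. Choose $u_i=\langle T_i,H_b\rangle$ with $\|u_i\|_2=1$ and $\mathbb E[w_iu_i]=\|\mathbb E[w_iH_b]\|/\sqrt{b!}$. With $m=2+\log d$, hypercontractivity gives

$$\sum_i\mathbb E[w_iu_i]\le\mathbb E\max_i|u_i|\le d^{1/m}(m-1)^{b/2}\le e(\log ed)^{b/2}.\qquad\square$$

We call the index positions $[r]=\{1,\dots,r\}$ of a tensor its *slots*. For $I\subseteq[r]$ and symmetric tensors $A$ and $S$ of orders $|I|$ and $r-|I|$, let $A\otimes_IS$ be their product with $A$ in the slots $I$. Define

$$A_{a,i}(z)=c_a^{-1}\nabla^aP_sh_i(z).$$

These tensors have norm at most 1 and depend only on $h$. The next lemma shows that any prescribed slot of a Hermite coefficient can be assigned to one of them.

**Lemma 2.** *Let $s\le1/4$, $k\ge1$ and $B=(k\log(ed)/s)^k$. Let $\Phi:\mathbb R^d\to\mathbb R$ be 1-Lipschitz for the maximum norm and smooth with bounded derivatives. Put $G=\Phi\circ P_{2s}h$. For $1\le a\le r\le k$ there are symmetric tensor fields $S_{r,a,i}$ of order $r-a$ with $\sum_i\|S_{r,a,i}(z)\|\le B$ such that, for every $j\in[r]$,*

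$$\mathbb E\nabla^rG=\sum_{I\subseteq[r],\ j\in I}\ \mathbb E\sum_{i=1}^dA_{|I|,i}\otimes_IS_{r,|I|,i}.\tag{3}$$

*Proof.* Let $w_i=(\partial_i\Phi)\circ P_{2s}h$. Then $\sum_i|w_i|\le1$ and $\nabla G=\sum_iw_i\nabla P_{2s}h_i$. We differentiate first in slot $j$. The product rule gives

$$\nabla^rG=\sum_{I\ni j}\sum_i\nabla^{|I|}P_{2s}h_i\otimes_I\nabla^{r-|I|}w_i.$$

The derivatives of $w_i$ can be arbitrarily large, so we move half of the smoothing from $h_i$ to $w_i$. With $a=|I|$ and $b=r-a$, we have

$$\nabla^aP_{2s}h_i=e^{-as}P_s\nabla^aP_sh_i,\qquad P_s\nabla^bw_i=e^{bs}\nabla^bP_sw_i.$$

Since $P_s$ is self-adjoint, (3) holds with $S_{r,a,i}=c_ae^{(b-a)s}\nabla^bP_sw_i$. Finally, Lemma 1 and $e^s\le\sqrt2$ give

$$\sum_i\|S_{r,a,i}(z)\|\le e\big(k\log(ed)/s\big)^{(r-1)/2}\le B.\qquad\square$$

### 3.2 Products of resolvents

We know nothing about the factors $S_{r,a,i}$ except their size. However, (3) holds for every slot $j$. The following lemma will show that these $r$ conditions together leave only a space of small dimension.

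An operator on $(\mathbb R^q)^{\otimes r}$ *acts on* $S\subseteq[r]$ if it is an operator $X$ on the slots $S$ tensored with the identity on the other slots. We write $\|X\|_S$ for the Hilbert–Schmidt norm of the first factor. If $X$ acts on $S$ and $Q$ acts on $I$, then

$$\|XQ\|_{S\cup I}\le\|X\|_S\|Q\|_I.\tag{4}$$

Indeed, each entry of $XQ$ is a sum over the intermediate indices in the slots $S\cap I$. Apply the Cauchy–Schwarz inequality to this sum and then sum over all entries.

**Lemma 3.** *For each non-empty $I\subseteq[r]$, let $Q_I$ be positive semidefinite, act on $I$ and satisfy $\|Q_I\|_I\le1$. For $N\ge1$ put*

$$L_j=\sum_{I\ni j}Q_I,\qquad R_j=(\mathrm{Id}+NL_j)^{-1},\qquad E_j=\mathrm{Id}-R_j.$$

*Then $\|E_1\cdots E_r\|_{[r]}\le(2^{r+2}N)^r$, independently of $q$.*

*Proof.* Let $\Theta=2^{r+1}N$. We claim that

$$\|XE_j\cdots E_r\|_{[r]}\le2^{r+1-j}\,\Theta^{r-|S|}\,\|X\|_S\tag{5}$$

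whenever $1\le j\le r+1$ and $X$ acts on a set $S\supseteq[j-1]$. The lemma is the case $j=1$, $S=\emptyset$, $X=1$.

We use downward induction on $j+|S|$. For $j=r+1$ we have $S=[r]$ and (5) is an equality. For $j\le r$, define $R_j^S$ like $R_j$, but with only those $Q_I$ for which $j\in I\subseteq S$. Both $R_j^S$ and $\mathrm{Id}-R_j^S$ are contractions that act on $S$. The resolvent identity gives

$$XE_j=X(\mathrm{Id}-R_j^S)+N\sum_{I\ni j,\ I\not\subseteq S}XR_j^SQ_I\,(\mathrm{Id}-E_j).$$

Multiply from the right by $E_{j+1}\cdots E_r$. The first term vanishes if $j\notin S$, and otherwise (5) applies to it with $(j+1,S)$.

The sum has at most $2^{r-1}$ terms. In each of them, $XR_j^SQ_I$ acts on the strictly larger set $S\cup I\supseteq[j]$ and has norm at most $\|X\|_S$ by (4). So (5) applies with $(j+1,S\cup I)$ and with $(j,S\cup I)$. Altogether, the left-hand side of (5) is at most

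$$\Big(2^{r-j}\Theta^{r-|S|}+\frac\Theta4\cdot3\cdot2^{r-j}\Theta^{r-|S|-1}\Big)\|X\|_S\le2^{r+1-j}\Theta^{r-|S|}\|X\|_S.\qquad\square$$

### 3.3 The entropy bound

Operation counts refer to real arithmetic, including random sampling and matrix factorizations.

**Theorem 1.** *Let $h$ be as in Definition 1, let $\epsilon,\eta\in(0,1)$ and $k=\lceil16\epsilon^{-2}\log^2(7/\eta)\rceil$. There is a random list $\mathcal L$ of at most*

$$K=\exp\big(C(\epsilon,\eta)(\log ed)^{9k^2}\big)$$

*polynomials on $\mathbb R^q$ of degree at most $k$ with the following property. Let $\Phi:\mathbb R^d\to\mathbb R$ be 1-Lipschitz for the maximum norm with $|\mathbb E\,\Phi\circ h|\le1/\eta$. Then, with probability at least $0.9$, some $f\in\mathcal L$ satisfies*

$$\mathbb E\big(|\Phi\circ h-f|-\epsilon\big)_+\le\eta.\tag{6}$$

*The list can be computed from evaluations of $h$ in a number of operations polynomial in $K$ and $q^k$.*

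*Proof.* We prove (6) with $2\epsilon$ and $7\eta$ in place of $\epsilon$ and $\eta$, for $\eta\le1/7$ and $k=\lceil4\epsilon^{-2}\log^2(1/\eta)\rceil$. The theorem follows by rescaling. Put

$$s=\frac{\epsilon^2}{8\log(d/\eta)},\qquad t=\frac{\epsilon^2}{4\log(1/\eta)},\qquad N=\big\lceil(14k^32^kB/\eta)^2\big\rceil,$$

with $B$ from Lemma 2.

*Step 1: Construction of the list.* Draw independent points $z^1,\dots,z^N\sim\gamma$. For $a\le k$, $i\le d$ and $l\le N$, compute symmetric tensors $\tilde A_{a,i,l}$ of norm at most 1 such that, with probability at least $0.95$, all of them satisfy

$$\|\tilde A_{a,i,l}-A_{a,i}(z^l)\|\le N^{-1/2}.\tag{7}$$

To do so, apply (2) to $h_i-h_i(e^{-s}z^l)$, replace the expectation by a sample mean, divide by $c_a$ and project onto the unit ball. The integrand has second moment at most $\mathbb E\|y\|^2\|H_a(y)\|^2\le C(k)q^{k+1}$. By Chebyshev's inequality, polynomially many samples suffice.

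Now enumerate all choices of indices $i(r,a,l)\in[d]$ for $1\le a\le r\le k$ and $l\le N$. For each choice and each $r$, let $Q_I$ be the operator

$$\frac1N\sum_{l=1}^N\tilde A_{a,i(r,a,l),l}\,\tilde A_{a,i(r,a,l),l}^{\mathsf T},\qquad a=|I|,$$

acting on $I\subseteq[r]$. It is positive semidefinite with trace at most 1 on these slots, so Lemma 3 applies.

Let $W_r$ be spanned by the left singular vectors of $E_1\cdots E_r$ whose singular values exceed $\eta/(2k)$. By Lemma 3, the space

$$\mathcal W=\operatorname{span}\{\langle T,H_r\rangle:1\le r\le k,\ T\in W_r\}$$

has dimension at most $D=k(2k/\eta)^2(2^{k+2}N)^{2k}$. Fix an orthonormal basis of $\mathcal W$ in $L^2(\gamma)$. Add to $\mathcal L$ every polynomial $c+f_0$, where $c\in\eta\mathbb Z\cap[-2/\eta,2/\eta]$ and $f_0\in\mathcal W$ has all its coordinates in $(\eta/\sqrt D)\mathbb Z\cap[-1,1]$.

Up to factors depending only on $\epsilon$ and $\eta$, the numbers $B$, $N$ and $D$ are bounded by $(\log ed)^{2k}$, $(\log ed)^{4k}$ and $(\log ed)^{8k^2}$. Therefore

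$$\log|\mathcal L|\le k^2N\log d+D\log(1+2\sqrt D/\eta)+\log(1+4/\eta^2)\le\log K.$$

*Step 2: Reduction to Hermite coefficients.* Fix $\Phi$. After mollification, which changes $\Phi$ uniformly by at most $\eta$, Lemma 2 applies. The function $G=\Phi\circ P_{2s}h$ is 1-Lipschitz and satisfies $|\Phi\circ h-G|\le\max_i|h_i-P_{2s}h_i|$. Lemma 1 gives

$$\mathbb E(|\Phi\circ h-G|-\epsilon)_+\le de^{-\epsilon^2/(8s)}=\eta,\qquad\mathbb E(|G-P_tG|-\epsilon)_+\le\eta.\tag{8}$$

In particular, $|\mathbb EG|\le1/\eta+\epsilon+2\eta\le2/\eta$. Put

$$T_r=\mathbb E\nabla^rG,\qquad G_0=\sum_{r=1}^k\frac{e^{-rt}}{r!}\langle T_r,H_r\rangle.$$

Since $G$ has variance at most 1, (1) gives $\|T_r\|\le\sqrt{r!}$ for $r\ge1$, $\|G_0\|_2\le1$ and

$$\|P_tG-\mathbb EG-G_0\|_2\le e^{-kt}\le\eta.\tag{9}$$

*Step 3: A good choice of indices.* Fix $(r,a)$. Given the points $z^l$, choose independently for each $l$ the index $i(r,a,l)=i$ with probability $\|S_{r,a,i}(z^l)\|/B$, and let $S_l$ be the tensor $S_{r,a,i}(z^l)$ normalized to length 1. With the remaining probability, take any index and $S_l=0$. Then

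$$\frac BN\sum_lA_{a,i(r,a,l)}(z^l)\otimes S_l$$

is an unbiased estimator of $\mathbb E\sum_iA_{a,i}\otimes S_{r,a,i}$ with mean squared error at most $B^2/N$.

Sum the squared errors over the at most $k^2$ pairs $(r,a)$, and apply Markov's inequality to the conditional expectation given the $z^l$. With probability at least $0.95$, there is a choice for which all errors are at most $5kB/\sqrt N$. If (7) holds, replacing $A$ by $\tilde A$ increases this bound to at most $6kB/\sqrt N$. Both events hold with probability at least $0.9$. We fix such a choice.

*Step 4: The coefficients are close to $W_r$.* Let $U$ be any tensor of order $r$, and abbreviate $\tilde A_l=\tilde A_{a,i(r,a,l),l}$ with $a=|I|$. The number $\langle U,Q_IU\rangle$ is the average squared norm of the contractions of $U$ with $\tilde A_l$ in the slots $I$. By the Cauchy–Schwarz inequality,

$$\Big\langle\frac1N\sum_l\tilde A_l\otimes_IS_l,\ U\Big\rangle\le\langle U,Q_IU\rangle^{1/2}\le\|L_j^{1/2}U\|\qquad\text{for }j\in I.$$

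Together with (3) and Step 3, this yields for every $j\in[r]$

$$\langle T_r,U\rangle\le2^kB\big(6kN^{-1/2}\|U\|+\|L_j^{1/2}U\|\big).$$

Insert $U=R_j^2T_r$. The left-hand side becomes $\|R_jT_r\|^2$. The operator norms of $R_j$ and $L_j^{1/2}R_j$ are at most 1 and $N^{-1/2}$. Hence

$$\|R_jT_r\|\le7k2^kBN^{-1/2}\le\frac{\eta}{2k^2}.$$

The $E_j$ are contractions and $\mathrm{Id}-E_1\cdots E_r=\sum_jE_1\cdots E_{j-1}R_j$. It follows that $\|T_r-E_1\cdots E_rT_r\|\le\eta/(2k)$. By the definition of $W_r$,

$$\operatorname{dist}(T_r,W_r)\le\frac\eta{2k}(1+\|T_r\|)\le\frac\eta k\sqrt{r!}.$$

So $G_0$ is within $\eta$ of $\mathcal W$ in $L^2(\gamma)$. Rounding its projection and the constant $\mathbb EG$ to their grids gives some $f\in\mathcal L$ with $\|\mathbb EG+G_0-f\|_2\le3\eta$. Adding (8), (9) and the mollification error gives $\mathbb E(|\Phi\circ h-f|-2\epsilon)_+\le7\eta$. $\square$

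The list serves each single function with high probability. A packing argument turns this into a statement about all functions at once.

**Corollary 1.** *Let $\mu$ be Gaussian-generated and $\epsilon,\eta,K$ as in Theorem 1. Let $\mathcal F$ be any family of functions that are 1-Lipschitz for the maximum norm and satisfy $|\mathbb E_\mu\Phi|\le1/\eta$. There are at most $2K$ functions $\Phi_l\in\mathcal F$ such that every $\Phi\in\mathcal F$ satisfies, for some $l$,*

$$\mathbb E_\mu(|\Phi-\Phi_l|-2\epsilon)_+\le2\eta.$$

*Proof.* Take $m$ members of $\mathcal F$ such that every pair violates this inequality. No polynomial satisfies (6) for two of them. So $\mathcal L$ serves at most $K$ of them, while it serves at least $0.9m$ in expectation. Thus $m\le2K$, and a maximal family of this kind has the required property. $\square$

For $\eta=\epsilon$, the corollary bounds the covering number of $\mathcal F$ in $L^1(\mu)$ at radius $4\epsilon$ by $2K$.

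## 4 Sample size and global optimization

Throughout this chapter, $\mu$ is Gaussian-generated, $\zeta$ is $M$-dominated by $\mu$, and $0<\epsilon<p\le1$. We use Theorem 1 and Corollary 1 with the accuracies

$$\epsilon_0=\frac\epsilon8,\qquad\eta=\frac{\epsilon^4}{5000M^3}.$$

Then

$$\log K=C(\epsilon,M)(\log ed)^\kappa,\qquad\kappa=O\big(\epsilon^{-4}\log^4(2M/\epsilon)\big).$$

By domination,

$$\mu(A)\le\frac{2\eta}{\epsilon_0}\ \Longrightarrow\ \zeta(A)\le\frac\epsilon4,\qquad\mu(A)\le\frac{22\eta}{\epsilon_0}\ \Longrightarrow\ \zeta(A)\le\frac\epsilon3.\tag{10}$$

We put $N_\zeta=\lceil8\epsilon^{-2}\log(40K)\rceil$.

### 4.1 Sample size

Let $A^\epsilon$ be the closed $\epsilon$-neighbourhood of $A$ in the maximum norm. Two distributions have Prokhorov distance at most $\epsilon$ if $\hat\zeta(A)\le\zeta(A^\epsilon)+\epsilon$ for all closed $A$, and conversely. Erdoğan and Iyengar [2006] use this distance for ambiguous chance constraints. The estimator below follows the minimum distance principle of Yatracos [1985].

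**Theorem 2.** *Let $\mu$ and $M$ be known. From $N_\zeta$ independent samples of $\zeta$ one can construct a distribution $\hat\zeta$ that, with probability at least $0.9$, has Prokhorov distance at most $\epsilon$ from $\zeta$. In this event,*

$$\mathcal X_{\hat\zeta}(0,p)\subseteq\mathcal X_\zeta(\epsilon,p-\epsilon)\qquad\text{and}\qquad\mathcal X_\zeta(0,p)\subseteq\mathcal X_{\hat\zeta}(\epsilon,p-\epsilon)$$

*hold simultaneously for all problems (P) that satisfy Assumption 1.*

*Proof.* Apply Corollary 1 to the functions $\Phi_A=\min\{\epsilon,\operatorname{dist}_\infty(\cdot,A)\}$ for non-empty closed sets $A$. Put $B_l=\{\Phi_l\le\epsilon/2\}$. Let $\hat\zeta$ be any $M$-dominated distribution such that each $\hat\zeta(B_l)$ is within $\epsilon/4$ of the empirical frequency of $B_l$. If there is none, take $\hat\zeta=\mu$.

By Hoeffding's inequality, $\zeta$ itself qualifies with probability at least $1-4Ke^{-N_\zeta\epsilon^2/8}\ge0.9$. In this event, $|\hat\zeta(B_l)-\zeta(B_l)|\le\epsilon/2$ for all $l$.

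Given $A$, there is an $l$ such that $|\Phi_A-\Phi_l|\le3\epsilon_0<\epsilon/2$ outside a set of $\mu$-measure at most $2\eta/\epsilon_0$. The exceptional set contains $A\setminus B_l$ and $B_l\setminus A^\epsilon$. Since (10) holds for both distributions,

$$\hat\zeta(A)\le\hat\zeta(B_l)+\frac\epsilon4\le\zeta(B_l)+\frac{3\epsilon}4\le\zeta(A^\epsilon)+\epsilon.$$

The same holds with the roles exchanged. For the inclusions, take $A=\{V_x=0\}$ and note that $A^\epsilon\subseteq\{V_x\le\epsilon\}$. $\square$

The theorem assumes nothing about $\mathcal X$ or the dependence on $x$. It concerns the number of samples, and we make no claim about the time needed to compute $\hat\zeta$.

A small discrete distribution cannot have the same property. If $\zeta$ is uniform on $[0,1]^d$ and $\hat\zeta$ is supported on a finite set $A$, then $\hat\zeta(A)\le\zeta(A^\epsilon)+\epsilon$ forces $|A|\ge(1-\epsilon)(2\epsilon)^{-d}$.

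### 4.2 Global optimization

If $x$ is feasible for (P), then $\mu(V_x=0)\ge(\epsilon/M)^3$. Since $V_x\circ h$ has variance at most 1, it follows that

$$\mathbb E_\mu V_x\le(M/\epsilon)^{3/2}\le1/\eta.$$

So the results of Chapter 3 apply to $V_x$.

**Theorem 3.** *Let Assumption 1 hold, let $\mathcal X$ be convex and let $g$ be concave in $x$. There are at most $2K$ convex sets $C_l$ with*

$$\mathcal X_\zeta(0,p)\subseteq\bigcup_lC_l\subseteq\mathcal X_\zeta(\epsilon,p-\epsilon).\tag{11}$$

*Proof.* Apply Corollary 1 to $\{V_x:x\in\mathcal X_\zeta(0,p)\}$ to obtain feasible points $x_l$. Put

$$C_l=\{x\in\mathcal X:\mathbb E_\mu(V_x-V_{x_l}-2\epsilon_0)_+\le2\eta\}.$$

These sets cover the feasible set. They are convex because $V_x$ is convex in $x$. For $x\in C_l$, Markov's inequality and (10) give $\zeta(V_x>V_{x_l}+3\epsilon_0)\le\epsilon/4$. Since $\zeta(V_{x_l}=0)\ge p$, the second inclusion follows. $\square$

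**Remark 1.** The same proof applies if the chance constraint is required for every member of a non-empty family of $M$-dominated distributions. So Theorem 3 also covers such distributionally robust constraints.

To obtain an algorithm, we replace the unknown functions $V_{x_l}$ by the computable list.

**Assumption 2.** *The set $\mathcal X$ is compact and convex with diameter at most $\rho$. The function $g_0$ is convex and continuous, and $g$ is concave and $L$-Lipschitz in $x$.*

Put $N_\gamma=\lceil\eta^{-2}(3+n\log(1+2L\rho/\epsilon_0))\rceil$.

**Algorithm 1: List method**

1. Compute the list $\mathcal L$ of Theorem 1.
2. Draw $y^1,\dots,y^{N_\gamma}\sim\gamma$. For each $f\in\mathcal L$, compute a solution $x_f$, if one exists, of the convex program
$$\min_{x\in\mathcal X}\ g_0(x)\quad\text{s.t.}\quad\frac1{N_\gamma}\sum_l\big(V_x(h(y^l))-f(y^l)-\epsilon_0\big)_+\le20\eta.\tag{$P_f$}$$
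3. Draw $N_\zeta$ samples from $\zeta$. Accept $x_f$ if $V_{x_f}\le\epsilon$ on at least a fraction $p-2\epsilon/3$ of them. Return an accepted point of least cost.

**Theorem 4.** *Let Assumptions 1 and 2 hold, and let (P) be feasible with optimal value $v^*$. With probability at least $3/4$, Algorithm 1 returns a point*

$$\hat x\in\mathcal X_\zeta(\epsilon,p-\epsilon)\qquad\text{with}\qquad g_0(\hat x)\le v^*.$$

*It solves at most $K$ convex programs. The number of other operations and of evaluations of $h$, $g$ and $g_0$ is polynomial in $K$, $q^k$, $n$ and $\log(2+L\rho)$.*

*Proof.* The operation count follows from Theorem 1. The feasible set is closed by Fatou's lemma, so an optimal point $x^*$ exists. We consider four events.

First, with probability at least $0.9$, the list contains an $f$ with

$$\mathbb E(|V_{x^*}\circ h-f|-\epsilon_0)_+\le\eta.\tag{12}$$

We fix this $f$ before the further samples are drawn. Second, by Markov's inequality, $x^*$ is feasible for $(P_f)$ with probability at least $0.95$. Then $x_f$ exists and $g_0(x_f)\le v^*$.

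Third, take an $(\epsilon_0/L)$-net of $\mathcal X$ with at most $(1+2L\rho/\epsilon_0)^n$ points. By Hoeffding's inequality, with probability at least $0.95$, the probability of $\{V_{x'}\circ h>f+3\epsilon_0\}$ exceeds its empirical frequency by at most $\eta$ for every net point $x'$.

The constraint of $(P_f)$ bounds the frequency of $\{V_{x_f}\circ h>f+2\epsilon_0\}$ by $20\eta/\epsilon_0$. Passing to the nearest net point and back gives

$$\gamma(V_{x_f}\circ h>f+4\epsilon_0)\le21\eta/\epsilon_0.$$

By (12), $\gamma(f>V_{x^*}\circ h+2\epsilon_0)\le\eta/\epsilon_0$. Hence $\mu(V_{x_f}>V_{x^*}+\epsilon)\le22\eta/\epsilon_0$, and (10) gives $\zeta(V_{x_f}\le\epsilon)\ge p-\epsilon/3$.

Fourth, with probability at least $1-2Ke^{-2N_\zeta\epsilon^2/9}\ge0.95$, all frequencies in the last step of the algorithm are accurate up to $\epsilon/3$. Then $x_f$ is accepted, and every accepted point lies in $\mathcal X_\zeta(\epsilon,p-\epsilon)$.

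The four failure probabilities add up to $1/4$. $\square$

## 5 Lower bounds

We now show that the exponent $\kappa$ in Theorems 2 and 3 has to grow polynomially in $1/\epsilon$. The construction embeds a Euclidean cube into $\mathbb R^d$ by distance functions. It then uses the abundance of Lipschitz functions of degree about $\epsilon^{-2}$, which also underlies the entropy estimates of Bizeul and Klartag [2025].

**Theorem 5.** *There is an absolute constant $c>0$ with the following property. Let $p\in[1/2,1)$, let $\epsilon$ be small enough depending on $p$, and put $\kappa'=c\,\epsilon^{-2}/\log(1/\epsilon)$. For infinitely many $d$ there is a Gaussian-generated distribution $\mu$ on $\mathbb R^d$ such that:*

1. *For $\zeta=\mu$, a ball $\mathcal X$ and suitable constraints that are affine in $x$ and satisfy Assumption 1, every cover (11) needs at least $\exp((\log d)^{\kappa'})$ convex sets.*
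2. *Every estimator that achieves Prokhorov distance at most $\epsilon$ with probability $0.9$ for all 2-dominated $\zeta$ needs at least $(\log d)^{\kappa'}$ samples.*

*Proof.* Let $k\ge3$ be odd and $m$ be large. Let $W$ consist of the vectors in $\{0,\pm1\}^{km}$ with exactly one non-zero entry in each of $k$ blocks of length $m$. Put $n=|W|=(2m)^k$ and

$$F_x(u)=\sum_{w\in W}x_w\big(\cos(2\pi w^{\mathsf T}u)+\sin(2\pi w^{\mathsf T}u)\big),\qquad u\in[0,1]^{km}.$$

The functions in parentheses are orthonormal, so $\|F_x\|_2=\|x\|$. Let $\xi\sim\mathcal N(0,\mathrm{Id}/n)$. Since $W=-W$, the value $F_\xi(u)$ is standard normal for each $u$.

Consider the Gaussian process $\langle\nabla F_\xi(u),v\rangle$, indexed by $u$ and $\|v\|\le1$. The average of $(w^{\mathsf T}v)^2$ over $W$ is $\|v\|^2/m$. So the increments have standard deviation at most

$$Cm^{-1/2}\min\{1,\ \|v-v'\|+k\|u-u'\|_\infty\}.$$

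The covering numbers at scale $tm^{-1/2}$ are therefore at most $(C'k/t)^{2km}$. Dudley's inequality bounds the expected supremum by a constant times the integral of the square root of their logarithm (Vershynin [2018]). This gives $\mathbb E\operatorname{Lip}(F_\xi)\le C_0\sqrt{k\log k}$.

Put $\Lambda=10^{-3}/\epsilon$. Let $k$ be the largest odd integer with $100C_0\sqrt{k\log k}\le\Lambda$, so that $k\ge2\kappa'$ for a suitable $c$. Let $\mathcal X=\{\|x\|\le2\}$. Call $x\in\mathcal X$ *good* if $F_x$ is $\Lambda$-Lipschitz and $\{F_x\le-1/2\}$ has volume at least $0.2$. For $x=\xi$, this volume has expectation greater than $0.3$, so it is at least $0.2$ with probability at least $0.1$. Hence $\xi$ is good with probability at least $0.05$ for large $m$.

Every $F_x$ with $x\in\mathcal X$ is $18\sqrt{kn}$-Lipschitz. Choose a grid $u^1,\dots,u^{d-1}$ in the cube with covering radius at most $\epsilon/(18\sqrt{kn})$ and $\log d=O(m\log m)$ for fixed $\epsilon$. Then

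$$n/(\log d)^{\kappa'}\to\infty\qquad\text{as }m\to\infty.\tag{13}$$

For $(u_0,u)$ uniform on $[0,1]^{1+km}$, put $\delta_0=u_0$ and $\delta_i=\|u-u^i\|$. The law $\mu$ of $\delta$ is Gaussian-generated.

*Part 1.* Let $\alpha=(1-p)/0.9$, $\varphi_x=(F_x+1/2)/\Lambda$ and

$$g_i(x,\delta)=\tfrac12\big(\delta_i+(1-\alpha-\delta_0)_+-\varphi_x(u^i)\big).$$

If $x$ is good, then $\varphi_x$ is 1-Lipschitz, and all constraints hold whenever $\varphi_x(u)\le(1-\alpha-u_0)_+$. For small $\epsilon$ this event has probability at least

$$1-\alpha-\mathbb E(\varphi_x)_++0.2\alpha\ge1-0.8\alpha-2.5/\Lambda\ge p.$$

So good points are feasible.

Now let $\|x\|\le0.05$. If $u_0>1-\alpha$ and all $g_i\ge-\epsilon$, the grid point nearest to $u$ satisfies $\varphi_x(u^i)\le3\epsilon$. Hence $F_x(u)\le-1/2+3\epsilon\Lambda+\epsilon\le-1/4$. By Chebyshev's inequality, such $u$ have volume at most $0.04$. Therefore

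$$\mu(V_x\le\epsilon)\le1-0.96\alpha<p-\epsilon.$$

Each $C_l$ in (11) thus misses the ball of radius $0.05$ and lies in a half-space at distance $0.05$ from the origin. It contains $\xi$ with probability at most $e^{-n/800}$. So at least $0.05e^{n/800}$ sets are needed, and (13) gives the claim.

*Part 2.* Let $f_x$ be $F_x$ truncated to $[-1,1]$. Since $k$ is odd, translation by $(1/2,\dots,1/2)$ modulo 1 changes the sign of $F_x$. So $f_x$ has integral zero. Let $\zeta_x$ be the law of $\delta$ when $u$ has density $1+f_x/2$. It is 2-dominated, and its relative entropy with respect to $\mu$ is at most $1/4$.

For any fixed $f\in L^2$, we have $\mathbb E\|f_\xi-f\|_2^2\ge\mathbb E\|f_\xi\|_2^2>0.3$. The map $x\mapsto\|f_x-f\|_2$ is 1-Lipschitz. So for large $n$ its mean at $\xi$ is at least $1/2$, and Gaussian concentration gives

$$\mathbb P(\|f_\xi-f\|_2\le1/4)\le e^{-n/32}.$$

Consequently there are at least $0.05e^{n/32}$ good points whose functions $f_x$ have pairwise distance greater than $1/4$.

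For two of these points, put $F=f_x-f_{x'}$. Let $\hat F(\delta)$ be $\min_{i\ge1}(F(u^i)+2\Lambda\delta_i)$ truncated to $[-2,2]$. This function is $2\Lambda$-Lipschitz for the maximum norm and satisfies $F(u)\le\hat F(\delta)\le F(u)+4\Lambda\epsilon$. Thus

$$\int\hat F\,d(\zeta_x-\zeta_{x'})\ge\tfrac12\|F\|_2^2-4\Lambda\epsilon>0.027.$$

Suppose that the Prokhorov distance of $\zeta_x$ and $\zeta_{x'}$ is at most $2\epsilon$. By Strassen [1965], they have a coupling with $\mathbb P(\|\delta-\delta'\|_\infty>2\epsilon)\le2\epsilon$. The integral is then at most $4\Lambda\epsilon+8\epsilon<0.027$, a contradiction.

So an estimator of accuracy $\epsilon$ identifies $x$ with probability $0.9$. If it uses $N$ samples, Fano's inequality gives

$$N/4+\log2\ge0.9\log(0.05e^{n/32}).$$

Hence $N\ge n/10$ for large $m$, and (13) completes the proof. $\square$

The next example shows that a Gaussian-generated distribution cannot be replaced by an arbitrary log-concave one with bounded covariance.

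**Example 3.** Let $p\in(0,1)$, let $d$ be even and let the $\delta_i$ be independent and exponentially distributed with mean 1. Choose $a$ with $(1-e^{-a})^{d/2}=p$, and put

$$g_i(x,\delta)=0.1x_i-\min\{0.1,(\delta_i-a)_+\},\qquad\mathcal X=[0,1]^d.$$

Every binary vector with $d/2$ zeros is feasible. A greedy choice gives $e^{\Omega(d)}$ such vectors with pairwise Hamming distance at least $d/4$. The midpoint $x$ of any two has at least $5d/8$ entries of size at most $1/2$. For $\epsilon<0.05$ and large $d$,

$$\mathbb P(V_x\le\epsilon)\le(1-e^{-a-0.1})^{5d/8}<p^{1.1},$$

since the middle term tends to $p^{1.25e^{-0.1}}$. If also $\epsilon<p-p^{1.1}$, no two of the vectors share a set $C_l$. So (11) requires $e^{\Omega(d)}$ convex sets.

## 6 Nomination Validation for gas networks

In the gas instances of Bernhard et al. [2024], the demands are uniformly distributed on a box intersected with the balance hyperplane through its centre. After rescaling the coordinates, this set has the form

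$$\mathcal S=\{u\in[-1,1]^q:c^{\mathsf T}u=0\},$$

where $q\ge2$ and $c$ is a unit vector with positive entries. This distribution fits Definition 1 with a constant that does not depend on $q$ or $c$.

**Lemma 4.** *There is a 1-Lipschitz map $T:\mathbb R^q\to\mathcal S$ such that the uniform distribution on $\mathcal S$ is 2-dominated by the law of $T(z)$, $z\sim\gamma$.*

*Proof.* Let $\phi$ be the standard normal density and $\Psi(z)_i=2\int_0^{z_i}\phi$. Then $\Psi(z)$ is uniform on the cube. Let $t(z)$ be the unique number with $c^{\mathsf T}\Psi(z+t(z)c)=0$, and put $T(z)=\Psi(z+t(z)c)$. If $\Sigma$ is the diagonal Jacobian of $\Psi$ at $z+t(z)c$, the Jacobian of $T$ is

$$\Sigma-\frac{\Sigma cc^{\mathsf T}\Sigma}{c^{\mathsf T}\Sigma c}.$$

This matrix lies between $0$ and $\Sigma\preceq\mathrm{Id}$, so $T$ is 1-Lipschitz.

Write $z=w+tc$ with $w\perp c$, and change variables from $t$ to $c^{\mathsf T}\Psi(z)$. Restricting to the value zero shows that $u=T(w)$ is uniform on $\mathcal S$ if $w$ has the density

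$$\varrho(w)=\frac{\phi(t(w))}{f_0\,c^{\mathsf T}\Sigma c}$$

with respect to the standard normal distribution on $c^\perp$. Here $f_0$ is the density of $c^{\mathsf T}\Psi(z)$ at zero.

That density is even and log-concave, so $f_0$ is its maximum. Its variance is $1/3$, and a density bounded by $f_0$ has variance at least $1/(12f_0^2)$. Hence $f_0\ge1/2$. The normal tail bound $1-|\Psi(z)_i|\le e^{-z_i^2/2}$ gives $\Sigma_{ii}\ge2\phi(0)(1-|u_i|)$. Therefore $\varrho\le1/\sum_ic_i^2(1-|u_i|)$.

By Jensen's inequality,

$$\mathbb E_\gamma\,\varrho^{3/2}\le\sum_ic_i^2\,\mathbb E_{u\sim\mathcal S}(1-|u_i|)^{-1/2}\le\int_0^1(1-v)^{-1/2}dv=2.$$

The second inequality holds because $u_i$ has an even log-concave density, so that $|u_i|$ is stochastically smaller than a uniform variable on $[0,1]$. Since $T(z)=T(w)$, Hölder's inequality completes the proof. $\square$

Consider the stationary model with linear compressors and positive pressure loss coefficients on the pipes. The network may contain arbitrarily many cycles, but no active element may lie on one. The flows then do not depend on the controls $x$ (Aßmann et al. [2019]). The pressure variable at node $v$ has the form

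$$\pi_v(x,u)=b_v(x)-\psi_v(u),$$

where $b_v$ is affine and $\psi_v$ is the sum of the pressure losses along a path from the root.

The function $\psi_v$ is Lipschitz on $\mathcal S$. Indeed, pressure losses increase strictly with the flow, so the difference of two physical flows contains no directed cycle. Each edge flow therefore changes by at most the total change of the demands.

Let $L_v>0$ be a Lipschitz constant of $\psi_v$. Put $\delta_v=\psi_v(u)/L_v$ and divide the two pressure bounds at $v$ by $L_v$. Then Assumption 1 holds. By Lemma 4, Definition 1 holds with $h_v=\psi_v\circ T/L_v$ and $M=2$.

For a feasible instance with continuous convex costs and a box of controls, Theorem 4 now applies with $d$ equal to the number of non-root nodes. With probability at least $3/4$, it returns controls that cost no more than the global optimum. With probability at least $p-\epsilon$ over the demands, these controls violate no bound on any $\pi_v$ by more than $\epsilon L_v$. For fixed $\epsilon$, the number of convex programs is quasi-polynomial in the number of nodes, for any number of compressors.

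## 7 Conclusion

Under a Gaussian-generated distribution, the functions with bounded mean that are 1-Lipschitz for the maximum norm have polylogarithmic entropy at every fixed accuracy. This holds even though they need not be close to functions of few coordinates. For Lipschitz chance constraints with a dominated distribution, the result gives a polylogarithmic sample size. If the deterministic problem is convex in the decisions, it also gives a global approximation by quasi-polynomially many convex programs. Neither count depends on the number of decisions or constraints.

Two questions remain open. Up to logarithmic factors, the optimal exponent of $\log d$ lies between $\epsilon^{-2}$ and $\epsilon^{-4}$, and we do not know its exact order. Algorithm 1 also uses the generating map $h$, and we do not know whether samples from $\mu$ alone would suffice.
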